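\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\EH}{\mathbf{E}_{\mathbf{H}}}
\newcommand{\VarH}{\mathrm{Var}_{\mathbf{H}}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\fin}{\hfill$\Box$\medskip}

\begin{document}
\title{A short proof of Vatutin's theorem on the final product of multitype
branching processes with immigration in random environment}
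\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Vatutin's theorem that the final product collected
during a life period of a multitype branching process with immigration in an
iid environment has a tail asymptotic to $C_Iy^{-\kappa}$. We assume that the
series built from the conditional means has a Kesten-type tail of index
$\kappa$, that suitable moments are finite, that every type can yield product,
and that the empty state is accessible. Accessibility and a moment bound for
the product brought by immigration are used in the original proof but are not
listed in the original statement; we show that neither can be omitted. The
argument consists of one telescoping identity and one drift inequality, and it
covers processes without immigration as well.
\end{abstract}

\section{Introduction}

The queue lengths of many polling systems, observed once in every cycle of the
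server, form a multitype branching process with immigration \cite{Res93}.
Vatutin \cite{Vat09}, \cite{Vat10} extended this correspondence to systems with
randomly varying parameters, and estimated their busy periods by means of the
final product $\Theta$ collected by the branching process during a life period.
The main theorem of \cite{Vat10} states that
$\Prob(\Theta>y)\sim C_Iy^{-\kappa}$, $0<C_I<\infty$, under moment conditions
and a tail condition on a series $\Xi$ formed from the conditional means.

Here we prove this theorem in three short lemmas, quoting only the
Marcinkiewicz--Zygmund inequality. We count the immigrants as part of the
one-step deviation of the process from its linear approximation, and we build a
Lyapunov function from the series $\Xi$ itself. The deviations then have
geometrically decreasing moments of order $\kappa$, so the process may be
replaced by its linear approximation from a \emph{fixed} generation onwards.
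Our assumptions follow from those used in \cite{Vat10}. Two of the latter,
accessibility of the empty state and a moment bound for the product brought by
immigration, appear there only in the lemmas, and the theorem is false if either
is left out.

Section \ref{Sdef} describes the model and earlier work, and Section \ref{Smain}
contains the statements. The proof occupies Sections
\ref{Saux}--\ref{Sproof}. Section \ref{Scond} compares our conditions with those
of \cite{Vat10}, and Section \ref{Spoll} returns briefly to polling systems.

\section{Branching processes with immigration and final product}\label{Sdef}

Let $\mathbb{N}_0:=\{0,1,2,\ldots\}$. Populations are row vectors in
$\mathbb{N}_0^m$. We write $\be_i$ for the $i$-th unit vector, $\bo$ and
$\mathbf{1}$ for the vectors of zeros and ones, $\langle\cdot,\cdot\rangle$ for
the inner product, and $\|\cdot\|$ for the sum of the absolute values of the
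entries of a vector or a matrix.

A \textit{random environment} is an iid sequence
\begin{equation*}
\mathbf{H}_n=\left(F_n^{(1)},\ldots,F_n^{(m)};G_{n+1}\right),\qquad
n\in\mathbb{N}_0,
\end{equation*}
of tuples of probability laws on $\mathbb{N}_0^m\times[0,\infty)$. Given the
environment, take independent vectors
\begin{equation}
(\bxi_i(n;k);\varphi_i(n;k)),\quad 1\le i\le m,\ k\ge1,\qquad
(\bet(n+1);\psi(n+1)),  \label{step}
\end{equation}
$n\in\mathbb{N}_0$, with laws $F_n^{(i)}$ and $G_{n+1}$, respectively. The
former describe the children and the product of the $k$-th particle of type $i$
in generation $n$. The latter describe the particles and the product arriving
from outside. We call $\mathbf{H}_n$ together with the vectors (\ref{step}) the
$n$-th \textit{step}. The steps are iid.

\begin{definition}
Let $(\bV(0);\Theta(0))\in\mathbb{N}_0^m\times[0,\infty)$ be independent of the
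steps. The branching process with immigration and final product is given by
\begin{align}
(\bV(n+1);\Theta(n+1))={}&(\bo;\Theta(n))+(\bet(n+1);\psi(n+1))\notag\\
&+\sum_{i=1}^m\sum_{k=1}^{V_i(n)}(\bxi_i(n;k);\varphi_i(n;k)). \label{rec}
\end{align}
The length of its life period and the final product of this period are
\begin{equation*}
\Upsilon:=\inf\{n\ge0:\bV(n)=\bo\},\qquad
\Theta:=\lim_{n\to\infty}\Theta(n\wedge\Upsilon).
\end{equation*}
\end{definition}

Deleting the term $(\bet(n+1);\psi(n+1))$ from (\ref{rec}) gives the
\textit{process without immigration}. We denote its population by $\bZ(n)$ and
its total product by $\Phi$.

The symbols $\Prob_{\bv}$ and $\E_{\bv}$ refer to the initial pair $(\bv;0)$,
while $\EH$ and $\VarH$ are the expectation and variance given the environment.
The vectors of the zeroth step (with $k=1$) are abbreviated to
$(\bxi_i;\varphi_i)$ and $(\bet;\psi)$. Let $\mathcal{C}_n$ be the
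$\sigma$-algebra generated by the initial pair and the steps $0,\ldots,n-1$.

Let $A_n$ be the matrix with rows $\EH\bxi_i(n;1)$ and $\bC_n$ the column with
entries $\EH\varphi_i(n;1)$, all assumed finite a.s. Put
\begin{equation*}
\Xi_n:=\sum_{k=n}^{\infty}A_n\cdots A_{k-1}\bC_k,\qquad \Xi:=\Xi_0,
\end{equation*}
an empty product being the unit matrix. Then $\Xi_n$ is distributed as $\Xi$, is
independent of $\mathcal{C}_n$, and satisfies
\begin{equation}
\langle\bv,\Xi_n\rangle=\langle\bv,\bC_n\rangle+\langle\bv A_n,\Xi_{n+1}\rangle.
\label{perp}
\end{equation}

The power tail of the total population of a life period was found by Kesten,
Kozlov and Spitzer \cite{KKS} for a single-type process with geometric laws.
The telescoping comparison with $\Xi$, estimated term by term, is their idea,
and both \cite{Vat10} and the present paper use it. Afanasyev \cite{Af01}
studied single-type processes without immigration. Multitype processes with
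immigration were investigated by Key \cite{Key87} and Roitershtein
\cite{Roi07}, and multitype processes with final product in \cite{Vat09} and
\cite{Vat10}.

Some of our tools have single-type counterparts in later work on other
questions. Buraczewski and Dyszewski \cite{BD} telescope from a nonrandom
generation to obtain large deviations for processes without immigration. Basrak
and Kevei \cite{BK} find the tail of the stationary law by implicit renewal
theory. Our Lemma \ref{Lnoise} is a vector form of their Lemma 2, and they too
prove positivity of their constant by removing the immigration, after which they
appeal to \cite{Af01}. Lemma \ref{Ldrift} is an instance of the
Foster--Lyapunov method \cite[Chapter 15]{MT}; see Shklyaev \cite{Sh26} for its
use, with power functions, for single-type chains absorbed at zero.

\section{Statement of the results}\label{Smain}

We work under three conditions.

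\medskip
\textbf{Condition T.} There is $\kappa>0$ such that, for every nonzero
$\bv\in[0,\infty)^m$, the limit
\begin{equation*}
h(\bv):=\lim_{y\to\infty}y^{\kappa}\Prob(\langle\bv,\Xi\rangle>y)
\end{equation*}
exists and belongs to $(0,\infty)$. We put $h(\bo):=0$.

\medskip
This is the hypothesis of the same name in \cite{Vat10}, except that we do not
ask $h$ to be continuous. Kesten \cite{Kes73} gave sufficient conditions for it.

\medskip
\textbf{Condition M.} We have $\E(\|\bet\|+\psi)^{\kappa}<\infty$, and there is
$r>1$ with $r\ge\kappa$ such that, for $i=1,\ldots,m$,
\begin{equation}
\E\left[\left(\EH(\|\bxi_i\|+\varphi_i)^r\right)^{\kappa/r}\right]<\infty,
\qquad \Prob(\varphi_i>0)>0. \label{mom}
\end{equation}

For $\kappa>1$ one may take $r=\kappa$, so that only ordinary moments of order
$\kappa$ are involved.

\medskip
\textbf{Condition R.} $\Prob_{\bv}(\Upsilon<\infty)>0$ for every
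$\bv\in\mathbb{N}_0^m$.

\begin{theorem}\label{Tmain}
Assume Conditions T, M and R. If $\Prob(\bV(0)\ne\bo)>0$ and
$\E(\|\bV(0)\|+\Theta(0))^{\kappa}<\infty$, then
\begin{equation}
\Prob(\Theta>y)\sim C_Iy^{-\kappa},\qquad y\to\infty, \label{tail}
\end{equation}
where
\begin{equation*}
C_I=\lim_{n\to\infty}\E\left[h(\bV(n));\,n<\Upsilon\right]\in(0,\infty).
\end{equation*}
Consequently, for $x>0$ the moment $\E\Theta^x$ is finite exactly when
$x<\kappa$.
\end{theorem}

The case $(\bet;\psi)\equiv(\bo;0)$, which is the subject of \cite{Vat09}, is
allowed. In the terms of \cite{Vat10} the result reads as follows.

\begin{corollary}\label{Cvat}
(Theorem 9 of \cite{Vat10}.) Assume Condition T, $\E\|A_0\|^{\kappa}<\infty$
and, for some $\delta>0$ and all $i$:

1) $0<\E\varphi_i^{\kappa+\delta}<\infty$ and $\E\eta_i^{1+\kappa}<\infty$;

2) if $\kappa>1$, then
$\E\big|\sum_j(\xi_{ij}-\EH\xi_{ij})\big|^{\kappa}<\infty$;

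3) if $\kappa\le1$, then $\E\big(\sum_j\VarH\xi_{ij}\big)^{\kappa}<\infty$ and
$\E(\VarH\varphi_i)^{\kappa}<\infty$.

\noindent Assume also that
\begin{equation}
\E\psi^{\kappa}<\infty,\qquad
\Prob_{\mathbf{1}}(\bV(L)=\bo)>0\ \text{ for some }L\ge1. \label{tacit}
\end{equation}
Let the process start from $(\bo;\theta)$, and condition on an event
$\{\bet(1)=\bz\}$, $\bz\ne\bo$, of positive probability. Then the product
$\Theta$ accumulated by the first return of $\bV(n)$ to $\bo$ satisfies
(\ref{tail}) with some $C_I\in(0,\infty)$, and for $x>0$ the moment $\E\Theta^x$
is finite exactly when $x<\kappa$.
\end{corollary}

All hypotheses of the corollary other than (\ref{tacit}) are listed in Theorem 9
of \cite{Vat10}. The conditions (\ref{tacit}) enter its proof: the first, in the
stronger form $\E\psi^{\kappa+\delta}<\infty$, through Lemmas 19 and 20, and the
second through Lemma 13. Section \ref{Scond} shows that neither can be omitted.
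The remaining hypotheses of \cite{Vat10}, among them those on the Lyapunov
exponent and on positivity of the products of the $A_n$, are not used here.

The proof in \cite{Vat10}, the only earlier one known to us, stops the process
when it first exceeds a high level. Seven lemmas then deal with the overshoot,
the product collected earlier, the later immigrants, the later fluctuations and
the paths that stay below the level. They rely on the tail theorem and a moment
estimate of \cite{Vat09}, and on Key's exponential bound for $\Upsilon$. We need
neither this stopping time nor any of these results, and we do not distinguish
between $\kappa\le1$ and $\kappa>1$ in the proof of Theorem \ref{Tmain}.

\section{Auxiliary results}\label{Saux}

The hypotheses of Theorem \ref{Tmain} are in force in Sections
\ref{Saux}--\ref{Sproof}. The letter $K$ denotes finite constants, not always
the same, which are determined by $r$ and the law of a step. In particular they
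do not depend on the initial pair. Condition T with $\bv=\mathbf{1}$ gives
\begin{equation}
\Prob(1+\|\Xi\|>y)\le Ky^{-\kappa},\qquad y>0. \label{weak}
\end{equation}
Set
\begin{equation*}
p:=\kappa/\min(r,2).
\end{equation*}
Since $p<\kappa$, we have $\E\|\Xi\|^p<\infty$.

We use the Marcinkiewicz--Zygmund inequality in the following form (see
\cite[Section 3.8]{Gut}): if $U_1,U_2,\ldots$ are iid with mean zero and $r>1$,
then
\begin{equation}
\E|U_1+\cdots+U_k|^r\le R_r\,k^{r/\min(r,2)}\,\E|U_1|^r, \label{MZ}
\end{equation}
where $R_r$ depends only on $r$.

Let $\bX(n):=\bV(n\wedge\Upsilon)$ and $S(n):=\Theta(n\wedge\Upsilon)$. Then
$\bX(n)$ is a homogeneous Markov chain absorbed at $\bo$. Its one-step
deviations, and those of $S(n)$, are
\begin{align*}
\bW(n+1)&:=\bX(n+1)-\bX(n)A_n,\\
w(n+1)&:=S(n+1)-S(n)-\langle\bX(n),\bC_n\rangle.
\end{align*}
Their total size $\Delta(n):=\|\bW(n)\|+|w(n)|$ is $\mathcal{C}_n$-measurable.

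\begin{lemma}\label{Lnoise}
For all $n\in\mathbb{N}_0$,
\begin{equation*}
\E\left[\Delta(n+1)^{\kappa}\,|\,\mathcal{C}_n\right]\le K\|\bX(n)\|^p
\qquad\text{and}\qquad \E(\|\bX(n)\|+S(n))^{\kappa}<\infty.
\end{equation*}
\end{lemma}

\textbf{Proof}. If $\bX(n)=\bo$, then $\Delta(n+1)=0$. Let $\bX(n)=\bv\ne\bo$.
As the $n$-th step is independent of $\mathcal{C}_n$, it suffices to consider
$n=0$. By (\ref{rec}), each coordinate of $(\bW(1);w(1))$ is a coordinate of
$(\bet;\psi)$ plus $m$ sums $U_1+\cdots+U_{v_i}$, one for each type $i$. Given
the environment, the terms of such a sum are iid with mean zero, and
$\EH|U_1|^r\le2^r\EH(\|\bxi_i\|+\varphi_i)^r$. Jensen's inequality, (\ref{MZ})
and (\ref{mom}) yield
\begin{equation*}
\E|U_1+\cdots+U_{v_i}|^{\kappa}
\le\E\left[\left(\EH|U_1+\cdots+U_{v_i}|^r\right)^{\kappa/r}\right]\le Kv_i^p.
\end{equation*}
The first claim follows, because $\E(\|\bet\|+\psi)^{\kappa}<\infty$ and
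$\|\bv\|\ge1$. The second follows by induction from
\begin{equation*}
\|\bX(n+1)\|+S(n+1)\le S(n)+\|\bX(n)\|\,(\|A_n\|+\|\bC_n\|)+\Delta(n+1),
\end{equation*}
since $\|A_n\|+\|\bC_n\|$ is independent of $\bX(n)$ and has a finite moment of
order $\kappa$ by (\ref{mom}) and Jensen's inequality. \fin

The next lemma controls the size of the population and the length of the life
period at the same time.

\begin{lemma}\label{Ldrift}
There is $\rho\in(0,1)$, not depending on the initial pair, such that
\begin{equation*}
\E\|\bX(n)\|^p\le K\rho^n\,\E\|\bV(0)\|^p,\qquad n\in\mathbb{N}_0.
\end{equation*}
In particular, $\Upsilon<\infty$ a.s.
\end{lemma}

\textbf{Proof}. Write $Qf(\bv):=\E_{\bv}f(\bX(1))$ for the transition operator,
and for $\bv\in[0,\infty)^m$ put
\begin{equation*}
g(\bv):=\E\langle\bv,\Xi\rangle^p\le\|\bv\|^p\,\E\|\Xi\|^p.
\end{equation*}
The function $g(\bv)-\E\langle\bv A_0,\Xi_1\rangle^p$ is continuous and
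homogeneous of degree $p$. It is strictly positive for $\bv\ne\bo$, by
(\ref{perp}) and because $\Prob(\langle\bv,\bC_0\rangle>0)>0$ in view of
(\ref{mom}). By compactness of the unit simplex it is at least $3c\|\bv\|^p$
for some $c>0$.

Take $\varepsilon:=c/\E\|\Xi\|^p$, and recall that
$(a+b)^p\le(1+\varepsilon)a^p+Kb^p$ for $a,b\ge0$. Under $\Prob_{\bv}$ we have
$\bX(1)=\bv A_0+\bW(1)$, and $\Xi_1$ is independent of $\mathcal{C}_1$. Hence
\begin{align*}
Qg(\bv)=\E_{\bv}\langle\bX(1),\Xi_1\rangle^p
&\le(1+\varepsilon)\E\langle\bv A_0,\Xi_1\rangle^p
+K\,\E_{\bv}\Delta(1)^p\;\E\|\Xi\|^p\\
&\le g(\bv)-2c\|\bv\|^p+K\|\bv\|^{p^2/\kappa},
\end{align*}
where the last term comes from Lemma \ref{Lnoise} and Jensen's inequality. As
$p^2/\kappa<p$, the difference $g(\bv)-Qg(\bv)$ is finite on $\mathbb{N}_0^m$
and is at least $c\|\bv\|^p$ outside a finite set.

To deal with this finite set, let $q(\bv):=\E_{\bv}2^{-\Upsilon}$, with
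$2^{-\infty}:=0$. Then $q>0$ by Condition R, $q(\bo)=1$, and
$Qq(\bv)=2q(\bv)$ for $\bv\ne\bo$. For a sufficiently large constant $M$, the
nonnegative function $f:=g+M(1-q)$ therefore satisfies
\begin{equation*}
f(\bv)-Qf(\bv)=g(\bv)-Qg(\bv)+Mq(\bv)\ge c\|\bv\|^p
\quad\text{for all }\bv\in\mathbb{N}_0^m\setminus\{\bo\}.
\end{equation*}
Also $f(\bo)=Qf(\bo)=0$. It follows that
$c\|\bv\|^p\le f(\bv)\le K\|\bv\|^p$ on $\mathbb{N}_0^m$, and then that
$Qf\le\rho f$ for some $\rho\in(0,1)$. Thus
\begin{equation*}
c\,\E\|\bX(n)\|^p\le\E f(\bX(n))\le\rho^n\E f(\bV(0))\le K\rho^n\E\|\bV(0)\|^p.
\end{equation*}
Finally, $\Prob(\Upsilon>n)\le\E\|\bX(n)\|^p\to0$. \fin

\section{Approximation of the final product}\label{Sapprox}

Consider
\begin{equation*}
Y(n):=S(n)+\langle\bX(n),\Xi_n\rangle.
\end{equation*}
This is the product already collected plus the mean product, in the given
environment, of the present particles and their descendants.

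\begin{lemma}\label{Lapprox}
For all $N\in\mathbb{N}_0$ and $y>0$,
\begin{equation*}
\Prob(|\Theta-Y(N)|>y)\le K\rho^Ny^{-\kappa}\,\E\|\bV(0)\|^p.
\end{equation*}
\end{lemma}

\textbf{Proof}. By (\ref{perp}),
\begin{equation*}
Y(n+1)-Y(n)=w(n+1)+\langle\bW(n+1),\Xi_{n+1}\rangle.
\end{equation*}
The absolute value of this difference is at most
$\Delta(n+1)(1+\|\Xi_{n+1}\|)$, a product of independent factors. So
(\ref{weak}) and Lemmas \ref{Lnoise} and \ref{Ldrift} give
\begin{equation*}
\Prob(|Y(n+1)-Y(n)|>y)\le Ky^{-\kappa}\E\Delta(n+1)^{\kappa}
\le K\rho^ny^{-\kappa}\E\|\bV(0)\|^p.
\end{equation*}
Since $Y(n)=\Theta$ for $n\ge\Upsilon$ and $\Upsilon<\infty$ a.s., the
differences with $n\ge N$ add up to $\Theta-Y(N)$. Choose $\beta\in(0,1)$ with
$\beta^{\kappa}>\rho$. Then
\begin{align*}
\Prob(|\Theta-Y(N)|>y)
&\le\sum_{j=0}^{\infty}\Prob\left(|Y(N+j+1)-Y(N+j)|>(1-\beta)\beta^jy\right)\\
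&\le K\rho^Ny^{-\kappa}\,\E\|\bV(0)\|^p\sum_{j=0}^{\infty}(\rho\beta^{-\kappa})^j,
\end{align*}
and the series converges. \fin

\section{Proof of Theorem \protect\ref{Tmain}}\label{Sproof}

\textit{Existence of the limit.} Fix $N$. By (\ref{weak}),
$y^{\kappa}\Prob(\langle\bv,\Xi\rangle>y)\le K\|\bv\|^{\kappa}$ for all $y>0$.
The vector $\bX(N)$ is independent of $\Xi_N$ and has a finite moment of order
$\kappa$. Conditioning on it and using dominated convergence, as in Breiman's
lemma \cite{Br65}, we get
\begin{equation*}
\lim_{y\to\infty}y^{\kappa}\Prob(\langle\bX(N),\Xi_N\rangle>y)
=\E h(\bX(N))=:c_N<\infty.
\end{equation*}
Note that $c_N=\E[h(\bV(N));N<\Upsilon]$. Moreover,
$y^{\kappa}\Prob(S(N)>y)\to0$, since $\E S(N)^{\kappa}<\infty$. For
$\varepsilon\in(0,1/2)$ we have
\begin{align*}
\Prob(\Theta>y)&\le\Prob(\langle\bX(N),\Xi_N\rangle>(1-2\varepsilon)y)
+\Prob(S(N)>\varepsilon y)\\
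&\qquad+\Prob(|\Theta-Y(N)|>\varepsilon y),\\
\Prob(\Theta>y)&\ge\Prob(\langle\bX(N),\Xi_N\rangle>(1+\varepsilon)y)
-\Prob(|\Theta-Y(N)|>\varepsilon y).
\end{align*}
Let $\underline{C}$ and $\overline{C}$ be the lower and upper limits of
$y^{\kappa}\Prob(\Theta>y)$ as $y\to\infty$. By Lemma \ref{Lapprox}, with
$b:=K\,\E\|\bV(0)\|^p<\infty$,
\begin{equation*}
\frac{c_N}{(1+\varepsilon)^{\kappa}}-\frac{b\rho^N}{\varepsilon^{\kappa}}
\le\underline{C}\le\overline{C}\le
\frac{c_N}{(1-2\varepsilon)^{\kappa}}+\frac{b\rho^N}{\varepsilon^{\kappa}}.
\end{equation*}
In particular $\overline{C}<\infty$. Letting $N\to\infty$ and then
$\varepsilon\to0$, we obtain
\begin{equation*}
\limsup_{N\to\infty}c_N\le\underline{C}\le\overline{C}\le\liminf_{N\to\infty}c_N.
\end{equation*}
So $y^{\kappa}\Prob(\Theta>y)$ and $c_N$ have a common finite limit $C_I$.

\medskip
\textit{Positivity of the limit.} Build the process without immigration from
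the same vectors (\ref{step}), with $\bZ(0)\le\bV(0)$ coordinatewise and no
initial product. By induction $\bZ(n)\le\bV(n)$ for all $n$. Hence $\bZ$ is
extinct by time $\Upsilon$, and $\Phi\le\Theta$. In particular the process
without immigration satisfies Condition R. It also satisfies Conditions T and M,
with the same $\Xi$, so Lemma \ref{Lapprox} applies to it.

Choose $i$ with $\Prob(V_i(0)\ge1)>0$. The total product of $k$ ancestors of
type $i$ is the sum of the products of their $k$ families, each of which has
the law of $\Phi$ under $\Prob_{\be_i}$. The union bound and Lemma
\ref{Lapprox} with $N=0$ give
\begin{equation*}
k\,\Prob_{\be_i}(\Phi>y)\ge\Prob_{k\be_i}(\Phi>ky)
\ge\Prob(\langle\be_i,\Xi\rangle>2y)-Kk^{p}(ky)^{-\kappa}.
\end{equation*}
Since $\Prob(\Theta>y)\ge\Prob(V_i(0)\ge1)\,\Prob_{\be_i}(\Phi>y)$, we conclude
that
\begin{equation*}
C_I\ge\frac{\Prob(V_i(0)\ge1)}{k}\left(2^{-\kappa}h(\be_i)-Kk^{p-\kappa}\right).
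\end{equation*}
The right-hand side is positive for large $k$, because $p<\kappa$. This
establishes (\ref{tail}), and integration of the tail gives the assertion on
moments. \fin

\section{Comparison of the conditions}\label{Scond}

\textbf{Proof of Corollary \ref{Cvat}}. Shift time by one unit. The initial pair
becomes $(\bz;\theta+\psi(1))$. Conditionally on $\bet(1)=\bz$, it is
independent of the later steps and has a finite moment of order $\kappa$. It
remains to check the moment bound in (\ref{mom}) and Condition R.

If $\kappa>1$, take $r=\kappa$ and use 1), 2) and
$\|\bxi_i\|\le\|A_0\|+|\sum_j(\xi_{ij}-\EH\xi_{ij})|$. If $\kappa\le1$, take
$r=2$. By Minkowski's inequality,
\begin{equation*}
\left(\EH(\|\bxi_i\|+\varphi_i)^2\right)^{1/2}
\le\|A_0\|+\sum_j(\VarH\xi_{ij})^{1/2}+(\VarH\varphi_i)^{1/2}+\EH\varphi_i.
\end{equation*}
Each term on the right has a finite moment of order $\kappa$. For the last one
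this follows from
\begin{equation*}
(\EH\varphi_i)^{\kappa}\le\EH\varphi_i^{\kappa}+\EH|\varphi_i-\EH\varphi_i|^{\kappa}
\le\EH\varphi_i^{\kappa}+(\VarH\varphi_i)^{\kappa/2}.
\end{equation*}

Given the environment and $\bV(0)=\bv$, the event $\{\bV(L)=\bo\}$ has
probability $\pi_0\pi_1^{v_1}\cdots\pi_m^{v_m}$. Here $\pi_i$, $i\ge1$, is the
conditional probability that the family of one ancestor of type $i$ is extinct
at time $L$, and $\pi_0$ is the conditional probability that no immigrant or
descendant of an immigrant is then present. By (\ref{tacit}), the numbers
$\pi_0,\ldots,\pi_m$ are simultaneously positive with positive probability.
This gives Condition R. \fin

We now show that the conditions (\ref{tacit}) cannot be omitted. The only
hypothesis on $\psi$ listed in Theorem 9 of \cite{Vat10} is
$\E|\psi-\EH\psi|^{\kappa}<\infty$. Let the $\psi(n)$ be iid and independent of
everything else, with $\Prob(\psi>y)=y^{-\kappa/2}$ for $y\ge1$, and make them
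part of the environment. Then $\psi=\EH\psi$, so that hypothesis holds. But
$\Theta\ge\psi(1)$, and (\ref{tail}) fails.

Next, the listed hypotheses allow $\bet\equiv\be_1$, in which case the life
period never ends. The following lemma shows that (\ref{tail}) then fails and,
more generally, that nothing is lost by assuming Condition R.

\begin{lemma}\label{Lnec}
Assume Condition T and $\Prob(\varphi_i>0)>0$ for all $i$. If
$\Prob_{\bz}(\Theta<\infty)=1$ for some $\bz\ne\bo$, then Condition R holds.
\end{lemma}

\textbf{Proof}. Choose $\varepsilon>0$ with
$\Prob(\varphi_i>\varepsilon)\ge\varepsilon$ for all $i$. Given
$\mathcal{C}_n$, a nonempty $n$-th generation yields a product larger than
$\varepsilon$ with probability at least $\varepsilon$. By the conditional
Borel--Cantelli lemma, $\Theta=\infty$ a.s.\ on $\{\Upsilon=\infty\}$. Hence
$\Prob_{\bz}(\Upsilon<\infty)=1$. For the same reason the process without
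immigration dies out a.s.\ from any state $\bv$, because
$\EH\Phi=\langle\bv,\Xi\rangle<\infty$ a.s.

Split the population into the families of the initial particles and the
families of the immigrants. The second part is a copy of the chain $\bV(n)$
started at $\bo$. Taking $\bV(0)=\bz$, we see that this chain returns to $\bo$
a.s., and hence infinitely often. For any other initial state, the whole
population is empty at each such return that follows the extinction of the
initial families. \fin

\section{Polling systems}\label{Spoll}

In Section 7 of \cite{Vat10}, the product $\Theta_P$ of a busy period of a
branching type polling system is compared with the products of an associated
branching process:
\begin{equation*}
\Prob(\Phi>y)\le\Prob(\Theta_P>y)\le\Prob(\Theta>y).
\end{equation*}
The left-hand side is estimated there by the main theorem of \cite{Vat09}, and
the right-hand side by that of \cite{Vat10}. If the associated process satisfies
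Conditions T, M and R, then so does its version without immigration, and Theorem
\ref{Tmain} shows that both sides are of order $y^{-\kappa}$. Given this
comparison, which we do not reprove, Sections \ref{Saux}--\ref{Sproof} thus
supply both the upper and the lower bound for the tail of $\Theta_P$.

\end{document}
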